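# Exact Persuasion of a CVaR Receiver Is P-Complete with Two Actions and #P-Hard with I.I.D. Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (2026) showed that, when the states are listed, a receiver who ranks actions by Conditional Value-at-Risk (CVaR) can be persuaded optimally by solving a polynomial-size linear program. Under expected utility much more is true. Two actions give a fractional knapsack problem, any fixed number of actions needs only linearly many arithmetic operations, and i.i.d. actions can be handled in polynomial time without listing the states. We give a hardness reduction against each of these improvements. The results concern exact optimization with state-dependent sender payoffs, and they hold at every fixed rational risk level in $(0,1)$. With two actions, every nonempty rational polytope is affinely isomorphic to a set of optimal outcomes, and deciding whether the sender can reach a given value is P-complete. With three actions, a linear feasibility problem over the unit cube with sparse size $N$ embeds in an instance with $O(N\log N)$ states. With i.i.d. actions, computing the sender's value is #P-hard.

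## 1 Introduction

In Bayesian persuasion, a sender commits to an information policy in order to influence a receiver's action (Kamenica and Gentzkow, 2011). For an expected-utility receiver, an optimal policy solves a linear program, but in the most common cases no general LP solver is needed. With few actions, the program has few incentive constraints and can be solved in linear time. With many statistically identical actions, symmetry compresses the exponential state space.

A receiver concerned with bad outcomes may instead rank actions by CVaR, the mean payoff in the lower tail. Chen (2026) showed that this model also admits a polynomial-size LP. Its signals name an action together with an active affine piece, or facet, of that action's CVaR value. This suggests that CVaR costs little computationally, and it raises the question of whether the faster expected-utility algorithms carry over as well.

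**Our contributions.** We show that there are strong barriers to carrying them over. Throughout, the risk level $r\in(0,1)$ is any fixed rational, optimization is exact, ties favor the sender, and the sender's payoff may depend on the state.

The first result is a universality theorem for Chen's explicit model (Theorem 1). Any system of $p$ rational linear equations over $[0,1]^d$ can be encoded in a two-action instance with $O(pd)$ states. If the system is feasible, its solutions correspond affinely and bijectively to the optimal outcomes. It follows that two-action CVaR persuasion is P-complete. With three actions, the number of states is nearly linear in the sparse size of the system. A bound on the number of arithmetic operations for three-action persuasion therefore transfers to general sparse systems, up to logarithmic factors.

The reduction treats the ordered CVaR facets as time steps. The sender's payoffs force the probability mass left over at one facet to be used at a later facet, in last-in, first-out order. In this way an instance with $n$ actions simulates a machine that does linear arithmetic on $n$ stacks.

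The second result concerns i.i.d. actions, for which Dughmi and Xu (2016) gave an exact polynomial-time algorithm under expected utility. Under CVaR, computing the sender's value is #P-hard (Theorem 2). The choice between two facets makes it profitable to reveal information about the actions that are not recommended, and the value of this information counts perfect matchings.

### 1.1 Related Work

The closest work is Chen (2026). Besides the LP, it proves NP-hardness for a succinct max-affine preference built from the cliques of a graph. That preference is not CVaR, and evaluating it is already NP-hard. Our bounds concern CVaR itself. Anunrojwong, Iyer and Lingenbrink (2024) developed the geometry of risk-conscious persuasion. For two actions, they show that two-state posteriors suffice when the sender always prefers the same action and a convexity condition holds. Our instances fall outside that case.

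Dughmi and Xu (2016) proved #P-hardness under expected utility for independent actions that are *not* identically distributed, building on Gopalan, Nisan and Roughgarden (2015). Like those reductions, ours relies on the difficulty of averaging a piecewise linear function of an independent sum. The new point is that CVaR produces such a quantity even when the actions are identically distributed.

The form of Theorem 1 follows the universality theorem of De Loera and Onn (2006) for three-way transportation polytopes. It also follows the reductions from linear programming to two-commodity flow by Itai (1978) and Ding, Kyng and Zhang (2022). The repeated cutting of a convex function by chords in Lemma 1 resembles the embedding of Chacon and Walsh (1976). Swapping two values by three additions and radix sorting on stacks are standard devices. Strongly polynomial algorithms for general linear programming have recently been announced (see arXiv:2612.15390), so the issue in our operation counts is the exponent.

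## 2 The CVaR Persuasion Model

We fix notation and then record the algorithmic benchmarks.

### 2.1 Signals and Incentives

An instance has a set $\Omega$ of $m$ states, a full-support prior $\mu_0$, actions $a_1,\dots,a_n$, receiver payoffs $u(\omega,a)$, and sender payoffs $v(\omega,a)$. We describe a signal by its nonzero vector $q\in\mathbb R_{\ge0}^\Omega$ of joint probabilities with the states. Its probability is $|q|=\sum_\omega q(\omega)$, and its posterior is $q/|q|$.

Put $c_b(y)=rb-(b-y)^+$. Following Rockafellar and Uryasev (2000), the CVaR of a payoff $U:\Omega\to\mathbb R$ at this posterior is given by

$$
r\,|q|\,\operatorname{CVaR}_q(U)=\max_{b\in\mathbb R}\ \langle c_b(U),q\rangle. \tag{1}
$$

The maximand is concave in $b$. Its one-sided derivatives show that $b$ is a maximizer exactly when

$$
q(U<b)\le r|q|\le q(U\le b). \tag{2}
$$

We then call $b$ *active* for $U$. Some value of $U$ is always active.

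A *scheme* is a finite family of signals summing to $\mu_0$, each with a recommended action. It is *incentive compatible* (IC) if each recommendation maximizes $\operatorname{CVaR}_q(u(\cdot,a))$ over $a$. We write $\mathrm{OPT}$ for the largest expected sender payoff of an IC scheme.

The *outcome* of a scheme is the joint law of state and action. Its *acceptance vector* is $x(\omega)=\Pr(\omega,a_n)$. When $n=2$, the acceptance vector determines the outcome.

### 2.2 Algorithmic Benchmarks

Theorem 1 of Chen (2026) states that, for explicit rational data, an optimal scheme can be computed in polynomial time by an LP with $O(nm^2)$ variables and $O(n^2m^2)$ constraints.

Under expected utility, only $n(n-1)$ constraints couple different states. For fixed $n$, this is a linear multiple-choice knapsack problem of fixed dimension, which takes $O(m)$ arithmetic operations (Zemel, 1984). For $n=2$, put $w=u(\cdot,a_2)-u(\cdot,a_1)$. The feasible acceptance vectors are then

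$$
\bigl\{x:\ 0\le x\le\mu_0,\ \ \langle w,x\rangle\ge\max(0,\langle w,\mu_0\rangle)\bigr\}.
$$

This fractional knapsack problem is solved by sorting and prefix sums. It therefore lies in NC, the class of problems solvable in polylogarithmic parallel time with polynomially many processors.

## 3 Universality with Two and Three Actions

Fix $n\in\{2,3\}$. We define an auxiliary pooling problem, embed it in CVaR persuasion, and then use it to encode linear equations.

### 3.1 Stack Layouts and Pooling Problems

Let $g_1,\dots,g_{n-1}$ be the standard basis of $\mathbb R^{n-1}$, and let $g_n=-\sum_{i<n}g_i$.

**Definition 1 (Layout).** A layout has $T$ rounds and $n$ initially empty stacks of tokens. Each round removes zero or more tokens from the top of *one* stack and then places a new token on *every* stack. A token placed on stack $i$ in round $\ell$ at height $k\ge1$ has position
$$\bigl((T+1-k)T+\ell\bigr)\,g_i .$$
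The simplex spanned by the $n$ tokens placed in round $\ell$ is denoted by $I_\ell$.

All the coefficients lie between $2$ and $R:=T^2+T$, so the interior of $I_\ell$ contains $0,g_1,\dots,g_n$. On a given stack, a higher token is closer to the origin, and of two tokens at the same height the later one is farther away. This gives two properties.

- **(L1)** A token placed before round $\ell$ and still present after it lies on its ray strictly beyond the vertex of $I_\ell$.
- **(L2)** A token removed in round $\ell$ lies strictly between the origin and a vertex of $I_\ell$, and hence in the interior of $I_\ell$.

**Definition 2 (Pooling problem).** A pooling problem consists of a layout, demands $\theta_1,\dots,\theta_T>0$, and a finite set $E$ of items. Each item $e$ has a release round $\tau_e$, a position $s_e$, and a supply $\sigma_e>0$, and is either *mandatory* or *optional*. There are two kinds of item.

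- A *wire* sits at a token that is placed in round $\tau_e$ and later removed. It is usable in the rounds of placement and removal.
- A *local item* sits in the interior of $I_{\tau_e}$. It is usable only in round $\tau_e$.

A *schedule* is a family of amounts $f_{e,\ell}\ge0$, zero unless $e$ is usable in round $\ell$, such that

$$
\sum_e f_{e,\ell}=\theta_\ell,\qquad \sum_e f_{e,\ell}\,s_e=0,\qquad \sum_\ell f_{e,\ell}\le\sigma_e \tag{3}
$$

for all rounds and items, with equality in the last constraint for mandatory items.

The usability rules can be enforced by affine prices.

**Lemma 1 (Supporting prices).** *There are affine functions $L_\ell(s)=\gamma_\ell+\langle\lambda_\ell,s\rangle$, for $1\le\ell\le T$, such that:*

1. *$\gamma_1>\dots>\gamma_T$;*
2. *every coordinate of $\lambda_\ell$ is at least $1$, and $\gamma_\ell>R\|\lambda_\ell\|_1$;*
3. *for each item $e$, the maximizers of $L_\ell(s_e)$ over $\ell\ge\tau_e$ are exactly the rounds in which $e$ is usable.*

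Proof in Appendix B.

### 3.2 From Pooling to Persuasion

Each round will correspond to one CVaR facet of action $a_n$. Define

$$
D_\ell=\frac{\gamma_\ell}{(1-r)\|\lambda_\ell\|_1},\qquad
\kappa_\ell=-\frac{r\gamma_\ell}{1-r},\qquad
G=1+R+\frac{\gamma_1}{1-r},
$$

and set $b_\ell=\ell G$ and $t_\ell=b_\ell+D_\ell$. Lemma 1 gives

$$
R<D_\ell<G-R,\qquad -G<\kappa_1<\dots<\kappa_T<0. \tag{4}
$$

The states are the items, one *anchor* $o_\ell$ for each round, and a *sink* $o_0$. Write $X=u(\cdot,a_n)$, and $Y_i=u(\cdot,a_i)$ for $i<n$. The table specifies these payoffs, the prior, and an auxiliary price $F$. The constant $\eta>0$ makes the prior sum to one.

| State | $X$ | $Y_i$ | $\mu_0$ | $F$ |
|---|---|---|---|---|
| item $e$ | $b_{\tau_e}$ | $b_{\tau_e}-s_{e,i}$ | $\eta\sigma_e$ | $\max_{\ell\ge\tau_e}L_\ell(s_e)$ |
| anchor $o_\ell$ | $b_\ell$ | $b_{T+1}$ | $\eta\theta_\ell(1-r)/r$ | $\kappa_\ell$ |
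| sink $o_0$ | $0$ | $b_{T+1}$ | $r$ | $0$ |

Let $M$ consist of the anchors and the mandatory items, and put $V=\mu_0(M)$. The sender's payoffs are

$$
v(\omega,a_n)=\mathbf 1\{\omega\in M\}-F(\omega),\qquad v(\omega,a_i)=0\quad(i<n).
$$

**Proposition 1 (Optimal schemes are schedules).** *Every IC scheme has value at most $V$. A vector $x$ is the acceptance vector of an IC scheme of value $V$ if and only if there is a schedule $f$ with*

$$
x(e)=\eta\sum_\ell f_{e,\ell}\ \ (e\in E),\qquad x(o_\ell)=\mu_0(o_\ell)\ \ (\ell\ge1),\qquad x(o_0)=0.
$$

Proof in Appendix C.

In the signal for round $\ell$, the anchor fills the upper $1-r$ of the posterior, so the items form the lower tail. The receiver is then indifferent among all actions exactly when the mean position of the items is zero.

### 3.3 Encoding Linear Programs

Let $A$ be a rational $p\times d$ matrix with $p,d\ge1$, and let $h\in\mathbb Q^p$. Put

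$$
P=\{\xi\in[0,1]^d:A\xi=h\},\qquad N=p+d+\operatorname{nnz}(A),
$$

where $\operatorname{nnz}(A)$ is the number of nonzero entries. We call $N$ the sparse size of the system.

**Proposition 2 (Schedules encode linear systems).** *There is a pooling problem with $O(1)$ items released per round whose schedules are the image of $P$ under an affine map. Under this map, $\xi_j$ is the amount used of a designated local item $\omega_j$. The number of rounds is $O(pd)$ for $n=2$ and $O(N\log N)$ for $n=3$.*

Proof in Appendix D.

**Theorem 1 (Universality of CVaR persuasion).** *Fix a rational $r\in(0,1)$ and $n\in\{2,3\}$. From $(A,h)$ one can construct in polynomial time an $n$-action CVaR instance, rationals $V$ and $\eta>0$, and states $\omega_1,\dots,\omega_d$, with the following properties.*

1. *$\mathrm{OPT}\le V$, with equality if and only if $P\ne\emptyset$.*
2. *If $P\neq\emptyset$, then $x\mapsto(x(\omega_j)/\eta)_{j\le d}$ is an affine isomorphism from the set of acceptance vectors of optimal schemes onto $P$.*
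3. *The number of states, and the number of arithmetic operations in the construction, are $O(pd)$ for $n=2$. They are $O(N\log N)$ for $n=3$, with $A$ given in sparse form. For $n=2$ the construction is in NC.*

*Proof.* Apply Proposition 1 to the pooling problem of Proposition 2. The optimum is attained, so it equals $V$ exactly when a schedule exists. This proves the first claim. In that case the optimal acceptance vectors are the image of $P$ under an affine map satisfying $x(\omega_j)=\eta\xi_j$, which proves the second. There are $|E|+T+1=O(T)$ states. Appendix E verifies the cost of the construction. ∎

**Corollary 1 (Limits on improving the active-facet LP).** *Fix a rational $r\in(0,1)$.*

1. *Every nonempty rational polytope is affinely isomorphic to the set of optimal outcomes of a two-action CVaR instance.*
2. *Deciding whether $\mathrm{OPT}$ is at least a given rational is P-complete under NC reductions for two-action instances. The problem is therefore not in NC unless $\mathrm{NC}=\mathrm P$.*
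3. *Suppose an optimal acceptance vector can be computed in $O(m^c)$ arithmetic operations for three-action instances, where $c\ge1$ and the count does not depend on the bit length. Then one can find a point of $P$, or decide that $P$ is empty, in $O((N\log N)^c)$ operations. The same hypothesis for two actions gives $O((pd)^c)$ operations.*

*Proof.* For the first claim, send each point of the polytope to its vector of slacks in the defining inequalities, scaled to lie in the unit cube. This map is injective, and its image has the form $P$.

For the second, membership in P is Chen's theorem. For hardness, use the standard encoding of the P-complete circuit value problem (Ladner, 1975). Give each gate a variable in $[0,1]$, fix the inputs, and require the output to be $1$. A NOT gate imposes $\xi_k=1-\xi_i$. An AND gate imposes $\xi_k\le\xi_i$, $\xi_k\le\xi_j$ and $\xi_k\ge\xi_i+\xi_j-1$. These constraints force the Boolean values, at which every slack is $0$ or $1$. Adding slack variables gives a set of the form $P$ that is nonempty exactly when the circuit accepts.

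For the third, compute an optimal $x$, compare $\langle v(\cdot,a_n),x\rangle$ with $V$, and read off $\xi$. ∎

## 4 Counting Hardness with I.I.D. Actions

We now turn to the i.i.d. model of Dughmi and Xu (2016). The input gives $n$ in unary and a list of types. Each type has a rational probability, receiver payoff and sender payoff. The $n$ actions draw their types independently, the sender observes the whole profile, and both players receive the payoffs of the chosen action's type. Under expected utility, the optimal value can be computed in polynomial time (Dughmi and Xu, 2016, Theorem 3.4 and Lemma 3.6).

### 4.1 A Formula for the Sender's Value

Let $n\ge2$, and let the receiver payoffs $U_1,\dots,U_n$ be i.i.d. with finite support in $[0,1]\cup\{2\}$. Define

$$
S=\sum_{j=1}^n(1-U_j)^+,\qquad H(\zeta)=\mathbb E\,(\zeta-S)^+,\qquad W=2n-1-r(n-1).
$$

For a parameter $\zeta\in[0,rn]$, put

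$$
\beta=\frac{n-\zeta}{n(W-\zeta)}.
$$

When action $i$ is chosen, the sender pays a cost of

$$
0\ \text{ if }U_i=0,\qquad 1\ \text{ if }0<U_i\le1,\qquad (2n-1)\beta\ \text{ if }U_i=2 .
$$

Her payoff is minus this cost, and $\mathrm{OPT}_\zeta$ denotes her optimal value.

Call a profile *regular* if each of $0,1,2$ occurs in it, at most $r(n-1)-1$ entries are below $1$, and at most $(1-r)(n-1)$ entries equal $2$. Let $\delta$ be the probability that the profile is not regular.

**Lemma 2 (Value formula).** *For every $\zeta\in[0,rn]$, we have $\frac1n-\beta\ge\frac{1-r}{4n}$ and*

$$
\left|\,\mathrm{OPT}_\zeta+1-\frac{\mathbb E S}{n}-\Bigl(\frac1n-\beta\Bigr)H(\zeta)\right|\le(n+1)\,\delta .
$$

Proof in Appendix F.

The sender can pool an action of payoff $0$ either with one of payoff $1$ or with one of payoff $2$. These choices activate different facets. Their costs are affine functions of $S$ that cross at $\zeta$, and choosing the cheaper one profile by profile produces the term $H(\zeta)$.

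### 4.2 The Reduction

**Theorem 2 (#P-hardness for i.i.d. actions).** *For every fixed rational $r\in(0,1)$, computing the exact optimal sender value for a CVaR receiver with i.i.d. actions is #P-hard. The reduction makes three queries, each to an instance whose sender payoff takes at most three values.*

*Proof.* Counting the perfect matchings of a bipartite graph is #P-complete (Valiant, 1979). Take a bipartite graph with vertices $1,\dots,2k$ and edge set $\mathcal E$, where $1\le|\mathcal E|\le k^2$. Let $\mathrm{pm}$ be its number of perfect matchings. Put $n=\max(k^2,n_r)$, where $n_r$ is a large constant depending only on $r$, and put $B=n+1$.

With probability $1/n$, an action draws a uniformly random edge $\{i,j\}$ and has payoff $1-B^{-i}-B^{-j}$. Otherwise its payoff is $0$, $1$ or $2$, with conditional probabilities $r/2$, $1/2$ and $(1-r)/2$.

The expected number of entries below $1$ is $1+r(n-1)/2$, and the expected number equal to $2$ is $(1-r)(n-1)/2$. Each of $0,1,2$ occurs linearly often in expectation. Hoeffding's inequality therefore gives $\delta\le e^{-cn}$ for $n\geq n_r$, with $c>0$ depending only on $r$.

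Let $Z$ be the number of zero payoffs. Let $\deg(i)$ be the number of actions whose edge contains vertex $i$. Then

$$
S=Z+\sum_{i=1}^{2k}\deg(i)\,B^{-i},
$$

and this is a base-$B$ expansion because $\deg(i)<B$.

Let $n_0=\lfloor(n-k+1)r/2\rfloor$, which is a mode of $\operatorname{Bin}(n-k,r/2)$, and set $\zeta_0=n_0+\sum_{i=1}^{2k}B^{-i}$. The event $S=\zeta_0$ says that $Z=n_0$ and that the drawn edges cover each vertex exactly once. Hence $\Pr(S=\zeta_0)=\vartheta\cdot\mathrm{pm}$, where

$$
\vartheta=\frac{n!}{(n-k)!}\,(n|\mathcal E|)^{-k}\Bigl(1-\frac1n\Bigr)^{n-k}\Pr\bigl[\operatorname{Bin}(n-k,r/2)=n_0\bigr].
$$

The four factors are at least $1$, $B^{-2k}$, $1/4$ and $1/B$, so $\vartheta\ge B^{-2k-1}/4$. Both $\vartheta$ and $\mathbb ES$ can be computed in polynomial time.

Put $\epsilon=B^{-2k}$. Since $S-\zeta_0$ is always an integer multiple of $\epsilon$,

$$
H(\zeta_0+\epsilon)-2H(\zeta_0)+H(\zeta_0-\epsilon)=\epsilon\Pr(S=\zeta_0)=\epsilon\vartheta\cdot\mathrm{pm}.
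$$

For large $n_r$, the three arguments lie in $[0,rn]$. Query $\mathrm{OPT}_\zeta$ at each of them. Lemma 2 recovers each value of $H$ to within $4n(n+1)\delta/(1-r)$. Since $k\le\sqrt n$, we obtain $\mathrm{pm}$ to within

$$
\frac{16\,n(n+1)\,\delta}{(1-r)\,\epsilon\vartheta}\le\frac{64}{1-r}\,(n+1)^{4\sqrt n+3}\,e^{-cn}.
$$

This is less than $1/2$ once $n_r$ is large enough, so rounding gives $\mathrm{pm}$. All three instances have polynomial size. ∎

The receiver's own problem is easy in this model. Each action has at most one facet per type, and its CVaR is obtained by sorting its posterior marginal.

## 5 Conclusion

Chen's LP puts explicit CVaR persuasion in polynomial time, and our results limit how much further exact algorithms can go. Two actions already express arbitrary linear constraints, and three actions do so with logarithmic overhead. The symmetry of i.i.d. actions no longer prevents counting hardness. Both results hold for rational $r$ arbitrarily close to $1$, although at $r=1$ CVaR is the expectation and the fast algorithms apply. We leave open whether the two-action problem remains P-complete when the sender only maximizes the probability of one action.

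## References

- J. Anunrojwong, K. Iyer and D. Lingenbrink. Persuading risk-conscious agents: A geometric approach. *Operations Research* 72(1), 2024.
- R. V. Chacon and J. B. Walsh. One-dimensional potential embedding. *Séminaire de Probabilités X*, 1976.
- Y. Chen. Bayesian persuasion with a risk-conscious receiver. arXiv:2605.12094, 2026.
- L. Csanky. Fast parallel matrix inversion algorithms. *SIAM Journal on Computing* 5(4), 1976.
- J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17(3), 2006.
- M. Ding, R. Kyng and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.
- S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. *STOC*, 2016. Statement numbers refer to arXiv:1503.05988.
- P. Gopalan, N. Nisan and T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. *EC*, 2015.
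- A. Itai. Two-commodity flow. *Journal of the ACM* 25(4), 1978.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review* 101(6), 2011.
- R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News* 7(1), 1975.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk* 2(3), 2000.
- *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.* arXiv:2612.15390, 2026.
- L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science* 8(2), 1979.
- E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters* 18(3), 1984.

## A Limitations

Both reductions use numbers of polynomial bit length, and the relevant gaps in value can be exponentially small. They do not rule out fast algorithms with inverse-polynomial error, and the operation counts in Corollary 1 are not bit-complexity bounds. Theorem 2 concerns the optimal value. It does not exclude sampling signals from an optimal scheme without computing that value.

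## B Proof of Lemma 1

Put $\Phi_{T+1}(s)=\|s\|_\infty$. For $\ell=T,\dots,1$, let $L_\ell$ be the affine function that agrees with $\Phi_{\ell+1}$ at the vertices of $I_\ell$, and put $\Phi_\ell=\max(L_\ell,\Phi_{\ell+1})$. Every $\Phi_\ell$ is convex. We claim that

$$
L_\ell(0)>\Phi_{\ell+1}(0). \tag{5}
$$

Whenever (5) holds, the convex function $\Phi_{\ell+1}-L_\ell$ is negative at the origin and zero at the vertices of $I_\ell$. Consequently,

$$
\begin{aligned}
L_\ell&>\Phi_{\ell+1}&&\text{in the interior of }I_\ell,\\
L_\ell&<\Phi_{\ell+1}&&\text{on each ray }\mathbb R_+g_i\text{ beyond the vertex of }I_\ell .
\end{aligned} \tag{6}
$$

For $\ell=T$, (5) holds because $L_T$ is positive at every vertex. Suppose it holds for $\ell+1$. At each vertex of $I_\ell$ we have $L_\ell=\Phi_{\ell+1}\ge L_{\ell+1}$. Round $\ell+1$ removes tokens from at most one stack, so some token of round $\ell$ survives it. At that vertex, (L1) and (6) give $\Phi_{\ell+1}\ge\Phi_{\ell+2}>L_{\ell+1}$. The origin is a convex combination of the vertices with all weights positive, so

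$$
L_\ell(0)>L_{\ell+1}(0)=\Phi_{\ell+1}(0).
$$

This proves (5) and property 1.

For a local item at $s$ released in round $\tau$, (6) gives $L_\tau(s)>\Phi_{\tau+1}(s)\ge L_\ell(s)$ for all $\ell>\tau$.

Next consider a token at $s$ that is placed in round $\tau$ and removed in round $k$. For $\tau<\ell<k$, (L1) and (6) give $L_\ell(s)<\Phi_{\ell+1}(s)=\Phi_\ell(s)$. By (L2) and (6), $L_k(s)>\Phi_{k+1}(s)$. Therefore

$$
L_\tau(s)=\Phi_{\tau+1}(s)=\dots=\Phi_k(s)=L_k(s), \tag{7}
$$

and $L_\ell(s)$ is strictly smaller for every other $\ell\ge\tau$. This proves property 3.

Adding the same affine function to all the $L_\ell$ preserves properties 1 and 3. To obtain property 2, first add a linear function that raises every slope coordinate to at least $1$. Then add the constant $R\max_\ell\|\lambda_\ell\|_1$. This suffices because the intercepts are already positive by (5). ∎

## C Proof of Proposition 1

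**A certificate for each facet.** For $1\le\ell\le T$, define

$$
\begin{aligned}
F_\ell&=\sum_{i<n}\lambda_{\ell,i}\bigl(c_{b_\ell}(X)-c_{t_\ell}(Y_i)\bigr)\\
&=\kappa_\ell-\|\lambda_\ell\|_1(b_\ell-X)^++\sum_{i<n}\lambda_{\ell,i}(t_\ell-Y_i)^+ .
\end{aligned}
$$

Every item has $\|s_e\|_\infty\le R$, so $F(e)>0$ by Lemma 1. Using (4), we evaluate $F_\ell$ at each state.

- At an item with $\tau_e\le\ell$, we have $t_\ell-Y_i=b_\ell-X+D_\ell+s_{e,i}>0$. Hence $F_\ell(e)=\kappa_\ell+\|\lambda_\ell\|_1D_\ell+\langle\lambda_\ell,s_e\rangle=L_\ell(s_e)$.
- At an item with $\tau_e>\ell$, all the positive parts vanish, so $F_\ell(e)=\kappa_\ell<F(e)$.
- At $o_k$ with $k\ge\ell$, we have $F_\ell(o_k)=\kappa_\ell\le\kappa_k$, with equality only for $k=\ell$.
- At $o_k$ with $0\le k<\ell$, we have $F_\ell(o_k)<-G<F(o_k)$.

By Lemma 1, it follows that $F_\ell\le F$. Equality holds exactly on the set $\Omega_\ell$ consisting of $o_\ell$ and the items usable in round $\ell$.

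On $\Omega_\ell$, each $Y_i$ is below $t_\ell$ at the items and above $t_\ell$ at the anchor. For a signal $q$ supported on $\Omega_\ell$, (2) thus gives

$$
t_\ell\text{ is active for }Y_i\iff q(E)=r|q|. \tag{8}
$$

When this condition holds,

$$
\langle c_{b_\ell}(X)-c_{t_\ell}(Y_i),q\rangle=-rD_\ell|q|+\sum_e q(e)(D_\ell+s_{e,i})=\sum_e q(e)\,s_{e,i}. \tag{9}
$$

**The upper bound.** Let $q$ be a signal of an IC scheme that recommends $a_n$, and choose an active value of $X$. It cannot be $0$, because then $\operatorname{CVaR}_q(X)=0$, whereas $Y_1>0$ in every state. So it is $b_\ell$ for some $1\le\ell\le T$, and we give the signal the label $\ell$. Incentive compatibility and (1) yield

$$
\langle c_{b_\ell}(X),q\rangle\ge\max_t\langle c_t(Y_i),q\rangle\ge\langle c_{t_\ell}(Y_i),q\rangle\qquad(i<n). \tag{10}
$$

Hence $\langle F,q\rangle\ge\langle F_\ell,q\rangle\ge0$. Summing over these signals shows that the sender's value $x(M)-\langle F,x\rangle$ is at most $\mu_0(M)=V$.

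**Equality gives a schedule.** Suppose the value is $V$. Then $x=\mu_0$ on $M$, and each signal $q$ with label $\ell$ satisfies $\langle F,q\rangle=\langle F_\ell,q\rangle=0$. Such a signal is supported on $\Omega_\ell$. Since every $\lambda_{\ell,i}$ is positive, both inequalities in (10) are tight for every $i$. By (8) and (9),

$$
q(E)=r|q|,\qquad \sum_e q(e)s_e=0 .
$$

These equations also hold for the sum $q^\ell$ of all signals with label $\ell$. The anchor $o_\ell$ is fully accepted and appears under no other label, so $q^\ell(o_\ell)=\mu_0(o_\ell)$. It follows that $q^\ell(E)=\eta\theta_\ell$. Thus $f_{e,\ell}=q^\ell(e)/\eta$ is a schedule, and $x$ has the stated form.

**A schedule gives equality.** Given $f$, define a signal $q^\ell$ on $\Omega_\ell$ by $q^\ell(e)=\eta f_{e,\ell}$ and $q^\ell(o_\ell)=\mu_0(o_\ell)$. Then $q^\ell(E)=r|q^\ell|$. By (1), (8) and (9), action $a_n$ is a best response at $q^\ell$, and $\langle F,q^\ell\rangle=\langle F_\ell,q^\ell\rangle=0$.

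Put all the remaining mass in one more signal. The sink has posterior probability at least $r$ there, so the CVaR of $X$ is $0$ and the receiver chooses another action. The resulting scheme is IC, has value $V$, and has the stated acceptance vector. ∎

## D Proof of Proposition 2

### D.1 Rounds as Linear Equations

Let $K$ be a large number, fixed in Section D.4. We use the following items.

- Each *wire* is mandatory with supply $2K$. Its amounts are $K-z_e$ when it is placed and $K+z_e$ when it is removed. We call $z_e$ its value.
- A *free item* is local and optional with supply $2K$. Its amount is $K+z_e$.
- The *input item* $\omega_j$ is local and optional with supply $1$. Its amount is $z_e=\xi_j$.
- Each round has $n$ local mandatory *ballast items*, at $g_1,\dots,g_n$.

Every vector $w$ is a positive combination of the $g_i$: take coefficient $1+\|w\|_\infty$ for $g_n$, and $1+\|w\|_\infty+w_i$ for $g_i$ with $i<n$. Given any $y_\ell\in\mathbb R^{n-1}$, we can therefore choose the ballast supplies so that the constant terms in $\sum_e f_{e,\ell}s_e$ add up to $-y_\ell$. Let $\theta_\ell>0$ be the sum of the constant terms in $\sum_e f_{e,\ell}$.

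Write $\hat s=(1,s)\in\mathbb R^n$. The equations in (3) for round $\ell$ become

$$
\sum_{e\text{ removed, free or input}}z_e\hat s_e\ -\sum_{e\text{ placed}}z_e\hat s_e=(0,y_\ell). \tag{11}
$$

The only other constraints are $|z_e|\le K$ for wires and free items, and $\xi\in[0,1]^d$.

Free items let us discard all but one of the equations in (11). Let $\psi$ be a nonconstant affine function that vanishes at an interior point of $I_\ell$. Let $\hat\psi$ be the linear functional with $\hat\psi(\hat s)=\psi(s)$. We say that the round *uses* $\psi$ if its free items sit at $n-1$ affinely independent zeros of $\psi$ in the interior of $I_\ell$. Their vectors $\hat s_e$ form a basis of $\ker\hat\psi$. Thus (11) is solvable for the free variables exactly when its image under $\hat\psi$ holds, and the solution is then unique.

### D.2 An Instruction Set

The wire values form $n$ stacks of numbers. A round *pushes* by putting a wire on a new token. It *pops* by removing all tokens down to and including that of the popped wire. We use five kinds of round, with $y_\ell=0$ except in the last.

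1. **Transfer with gain $\alpha\le0$.** Pop a value $z$ at position $s$, and push onto any stack at position $s'$. Use $\psi$ with $\psi(s)=\alpha$ and $\psi(s')=1$. It has a zero in the half-open segment $[s,s')$, which lies in the interior of $I_\ell$ by (L2). The pushed value is $\alpha z$.

2. **Input.** Proceed as in a transfer with gain $-1$, with the input item $\omega_j$ at the origin in place of the popped wire. The pushed value is $-\xi_j$.

3. **Split.** Pop $z$ from stack $i$, and push onto stack $i$ and one other stack. If $n=3$, put a free item at $g_k$, where $k$ is the remaining stack. These $n$ positions span a simplex containing the origin in its interior. By (L2), its interior also contains the popped position. So (11) has a unique solution given $z$, and both pushed values are positive multiples of $z$.

4. **Merge.** Pop two values from stack $i$, and push one onto it. Use a linear $\psi$ with $\psi(g_i)=1$. The pushed value is a linear combination of the popped values with positive coefficients.

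5. **Test against $\alpha\in\mathbb Q$.** Pop $z$ at position $s$ from stack $i$, and push nothing. Use a linear $\psi$ with $\psi(g_i)=1$, and take $y_\ell=\alpha s$. The round imposes $z=\alpha$.

Two transfers multiply a value by any positive rational. We can therefore rescale both outputs of a split to equal $z$. We can also make a merge compute an exact sum, by rescaling its top input beforehand and its output afterward.

These correction factors depend on the token positions, but they are always positive. Hence we can first reserve two rounds for each correction, then compute all positions, and only then choose the gains.

Each of the following instructions now takes $O(1)$ rounds:

- push $\xi_j$;
- move a top entry to any stack while multiplying it by a given rational;
- duplicate a top entry;
- replace the top two entries of a stack by their sum;
- pop an entry and require it to equal a given rational.

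An entry is discarded by multiplying it by $0$ and testing it against $0$.

### D.3 The Programs

**Two stacks.** Read the first stack from bottom to top, followed by the second from top to bottom, as a single list with a cursor between the stacks. Moving an entry shifts the cursor. By duplicating, moving and adding, we can add any multiple of one entry next to the cursor to the other. We can also swap these two entries:

$$
(z,z')\to(z,\,z+z')\to(-z',\,z+z')\to(-z',\,z)\to(z',\,z).
$$

Start with the list $(\xi_1,\dots,\xi_d)$. For row $i$, create an accumulator $z=0$ at the left end by duplicating an entry and scaling it. For $j=1,\dots,d$, perform

$$
(z,\xi_j)\to(z+A_{ij}\xi_j,\ \xi_j)\to(\xi_j,\ z+A_{ij}\xi_j).
$$

Test the accumulator against $h_i$, and return the cursor to the left end. After the last row, discard the list. This takes $O(pd)$ rounds.

**Three stacks.** In each zero row, treat one entry as if it were nonzero. For each $j$, push $\xi_j$ onto the first stack. For every nonzero entry $A_{ij}$, duplicate $\xi_j$ and move $A_{ij}\xi_j$ to the second stack. Then discard $\xi_j$.

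The second stack now holds at most $N$ terms. Sort them by row index using binary radix sort, starting from the least significant bit. Each pass deals the terms to the other two stacks according to the current bit, and then moves the two groups back in turn. Each group is reversed twice, so the pass is stable. Finally, add the consecutive terms of each row and test the sum against $h_i$. This takes $O(N\log N)$ rounds.

### D.4 Removing the Capacity Constraints

Both programs pop every wire, so they define pooling problems. Each variable introduced in a round is determined as an affine function of one input or of at most two earlier wire values. In a test round, the free variables are constants. The equations (11) hold exactly when all variables take these values and all tests pass. The tests pass exactly when $A\xi=h$.

Let $K_0\ge1$ bound the sum of the absolute values of the coefficients, including the constant term, in each of these affine functions. By induction on the rounds, every variable has absolute value at most $K_0^T$ when $\xi\in[0,1]^d$. The equations (11) do not involve $K$, so we may take $K=K_0^T$. The constraints $|z_e|\le K$ are then redundant, and the schedules are exactly the claimed affine image of $P$. ∎

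## E The Cost of the Construction

Generating the program and simulating its stacks takes $O(T)$ operations, since each token is removed at most once.

Before the common shift in Appendix B, the functions $L_\ell$ satisfy one equation for each token. If a token at $s$ is placed in round $\ell$ and removed in round $k$, the equation is $L_\ell(s)=L_k(s)$, by (7). If it is never removed, the same argument gives $L_\ell(s)=\|s\|_\infty$. This is a block-triangular system with invertible diagonal blocks of size $n$ and integer data bounded by $R$. Back substitution takes $O(T)$ operations, and Cramer's rule bounds the bit length of the solution by a polynomial.

Each gain and each free-item position is computed in $O(1)$ operations from token positions and at most one input entry. For $n=3$, the second zero of $\psi$ can be taken halfway between the first and the boundary of $I_\ell$, along the line $\psi=0$. The remaining data require the power $K_0^T$, a constant number of sums and maxima over $O(T)$ terms, and $O(1)$ further operations per state. The total is $O(T)$ operations on numbers of polynomial bit length.

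For $n=2$, the program consists of constant-size blocks whose shapes depend only on $p$, $d$ and the signs of the entries of $A$. Prefix sums number the rounds and match each push with its pop. A token is removed in the first later round that pops a wire placed on the same stack no later than the token itself. All removal rounds and heights can therefore be found by parallel search and counting. Nonsingular rational linear systems can be solved in NC (Csanky, 1976), and the remaining sums, products and comparisons are also in NC. Hence the whole construction is in NC. ∎
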